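# Typical Correlated Equilibria in Network Games: Noise and Condensation

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper describes a correlated equilibrium drawn uniformly from the equilibrium polytope of a game with many nodes. In every finite game, outside an exceptional set of action profiles whose size we bound, it is close to the analytic center of the polytope multiplied by independent exponential variables. In two-action games on graphs of bounded degree, this forces almost every node to be either determined by the others or unbiased. When payoffs have bounded total influence and the incentive constraints can be met with a margin, the equilibrium splits into two phases. One is noise, in which all but boundedly many nodes randomize uniformly. The other is a condensate on near-minimizers of a weighted regret. If also every node has many symmetric copies, the noise has asymptotically the largest weight $w^*$ that any equilibrium can carry, and the polytope fills a fraction $(w^*+o(1))^N$ of the simplex on the $N$ profiles. In node-transitive activation games with a margin, if random activation violates the incentive to stay awake, almost all equilibria give each node essentially the lowest payoff that equilibrium permits. For a collision game on general graphs, no polynomial-time algorithm reproduces typical play unless $\mathrm{NP}\subseteq\mathrm{BPP}$.**

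***Index Terms*—Activation control, analytic center, condensation, correlated equilibrium, graphical games, volume.**

## I. Introduction

This paper concerns the set to which adaptive learning in games converges. Regret matching drives the empirical distribution of play to the polytope of correlated equilibria [2], [3], but this guarantee does not say where in the polytope the play will lie. Gharehshiran, Krishnamurthy and Yin [1] met this difficulty in their energy-aware diffusion least mean squares (LMS) algorithm, where nodes learn when to activate. Their limit is a differential inclusion indexed by the whole polytope. To evaluate performance, they draw equilibria uniformly from it, on the ground that this favors no equilibrium over another [1, Sec. VII-B].

What does such a draw look like? Equivalently, what is true of most correlated equilibria, and how much of the simplex do they fill?

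An example shows that the answer is far from neutral. Place an even number $K$ of nodes on a ring. A sleeping node earns $0$. An active node earns $1$ if both neighbors sleep and $-1$ otherwise. As $K\to\infty$, all but a vanishing fraction of the correlated equilibria have the following form:

- Mass $2/3$ is spread over all $2^K$ profiles as pure noise, unrelated to payoffs.
- Mass $1/6$ sits on the profile in which exactly the even nodes are active.
- Mass $1/6$ sits on the profile in which exactly the odd nodes are active.

Each node's expected payoff tends to $0$, although a fair lottery between the last two profiles is an equilibrium that pays $1/2$. The polytope fills a fraction $(2/3+o(1))^{2^K}$ of the simplex.

**Main Results:** Let $N$ be the number of action profiles and $d$ the number of incentive constraints.

*1) Shape of a Typical Equilibrium:* For every finite game, a uniformly drawn equilibrium is within expected $\ell^1$ distance $O(\delta)$ of an explicit vector of independent exponential variables, outside a fixed set of at most $\delta^{-2}d\log(N+d)$ profiles. No genericity or dimension assumption is needed (Theorem 2.1).

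*2) Local Behavior:* Consider any two-action game on a graph of maximum degree $\Delta$. The probability that a node activates, given the other recommendations, is distributed as a mixture of a spike at $0$, a spike at $1$, and a flat density on $[0,1]$. The expected error, *summed over all $K$ nodes*, is $O(\Delta^2+\log K)$, whatever the payoffs (Theorem 3.1).

*3) Global Behavior and Volume:* In large games with bounded influence and an incentive margin, a typical equilibrium is the sum of a noise phase and a condensate. If every node has many symmetric copies, one linear program gives both the weight of the noise and the leading order of the volume (Theorem 4.1).

*4) Activation Games:* In node-transitive activation games with a margin, where random activation violates the incentive to stay awake, typical payoffs are exponentially close to their lower bound. For a collision game of this kind on a vertex-transitive graph of fixed degree, the condensate consists of maximum independent sets. On general graphs, sampling typical play is computationally hard (Theorems 6.1–6.3).

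**Literature:** Work on the geometry of correlated equilibria has treated the position of Nash equilibria [4], [8], the profiles that equilibria can use [5], and the combinatorics and dimension of the polytope [6], [7]. Equilibria of maximum Shannon entropy are studied in [9], [10]. In graphical games, one equilibrium can be found in polynomial time, while optimizing over equilibria is hard [11]. We are not aware of an earlier description of the uniform law, or of the volume, for games with many players.

The use of independent exponential variables centered at the analytic center is due to Barvinok and Hartigan [12]; see also [13]. Barvinok and Rudelson [14] estimate volumes of general polyhedra through sections of the exponential measure. Theorem 2.1 combines this viewpoint with Talagrand's transportation inequality [21].

Condensation under linear constraints is known for contingency tables [15]. The closest precedent is Fine's analysis of quantum states of fixed mean energy [16], which amounts to a simplex cut by one hyperplane and exhibits macroscopic occupation of the ground state. Rigorous concentration results for that ensemble appear in [17]. Here the number of constraints grows with the network, they may be degenerate, and the function playing the role of energy is determined by the equilibrium problem.

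**Organization:** Section II introduces the polytope and its uniform law. Sections III and IV describe local and global behavior, and Section V proves the global result. Section VI treats activation games, and Section VII concludes. Theorem 2.1 is proved in the Appendix.

## II. The Correlated Equilibrium Polytope

This section fixes notation and reduces the study of the uniform law to that of a single point.

### A. Equilibria and Their Uniform Law

There are $K\ge2$ nodes. Node $k$ has a finite action set $\mathcal A^k$ with at least two elements, and a utility $U^k$ on $\mathcal A=\prod_k\mathcal A^k$. Put $N=|\mathcal A|$. For a measure $p$ and a function $F$ on $\mathcal A$, write $p(F)=\sum_a p(a)F(a)$. The uniform distribution on $\mathcal A$ is denoted by $u$.

A *deviation* is a triple $r=(k,i,j)$ with $i\ne j$ in $\mathcal A^k$. There are $d$ deviations. The *regret* of $r$ is

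$$g_r(a)=I_{\{a^k=i\}}\big[U^k(j,a^{-k})-U^k(a)\big].$$

Payoffs are scaled so that $|g_r|\le1$. For $0\le\epsilon\le1$, the polytope of correlated $\epsilon$-equilibria is

$$\mathcal C_\epsilon=\Big\{p\ge0:\ \sum_a p(a)=1,\quad s_r(p)\triangleq\epsilon-p(g_r)\ge0\ \text{ for all }r\Big\}.$$

It is nonempty, and $\epsilon=0$ gives the exact correlated equilibria.

Throughout, $\pi$ is a random point of $\mathcal C_\epsilon$, uniform for Lebesgue measure on the affine hull. We write $V$ for the fraction of the probability simplex occupied by $\mathcal C_\epsilon$, and put

$$\Gamma=d\log(N+d).$$

For two-action games, $N=2^K$ while $\Gamma=O(K^2)$. The letter $C$ denotes absolute constants, which may change from line to line.

### B. The Analytic Center

The polytope is defined by the nonnegativity of $N+d$ affine functions, namely the coordinates $p(a)$ and the slacks $s_r(p)$. Let $\ell_1,\dots,\ell_n$ be those that do not vanish identically on $\mathcal C_\epsilon$. The *analytic center* $c$ is the unique maximizer of $\sum_i\log\ell_i$ on $\mathcal C_\epsilon$. It lies in the relative interior, and its first-order condition is

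$$\sum_{i=1}^n\frac{\ell_i(p)}{\ell_i(c)}=n\qquad\text{for every }p\text{ in the affine hull of }\mathcal C_\epsilon. \tag{1}$$

If $c(a)=0$, then every equilibrium vanishes at $a$.

### C. Shape of a Uniformly Drawn Equilibrium

Let $\rho(x)=\min\{x^2,|x|\}$. Products of vectors are taken coordinatewise.

*Theorem 2.1:* For every finite game and every $\epsilon\in[0,1]$, one can couple $\pi$ with independent exponential variables $X_i$ of mean one, one for each coordinate and each slack, so that the following assertions hold:

1) We have
$$\mathbb E\sum_{i=1}^n\rho\Big(\frac{\ell_i(\pi)}{\ell_i(c)}-X_i\Big)\le C\Gamma. \tag{2}$$

2) Let $b$ be a fixed measure with $0\le b\le c$ and $\max_a b(a)\le\tau$. Define $\pi_b(a)=\pi(a)b(a)/c(a)$, with value $0$ where $c(a)=0$. Then
$$\mathbb E\|\pi_b-bX\|_1\le C\sqrt{\Gamma\tau}. \tag{3}$$

*Proof:* See the Appendix. ∎

Take $b=c\,I_{\{c\le\tau\}}$ with $\tau=\delta^2/\Gamma$. Then (3) says that $\pi$ is within expected distance $C\delta$ of $cX$ outside at most $\Gamma/\delta^2$ profiles. It remains to understand $c$, and this is where the structure of the game enters.

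## III. Local Behavior: Determined or Unbiased Nodes

This section shows that, on a sparse network, a typical equilibrium contains almost no randomization tuned to payoffs. A game is *graphical of degree $\Delta$* if there is an undirected graph of maximum degree at most $\Delta$ such that each $U^k$ depends only on the actions in the closed neighborhood of $k$.

When all action sets are $\{0,1\}$, let $\mu_k(\pi)$ be the law of the conditional probability $\pi(a^k=1\mid a^{-k})$ when $a$ is drawn from $\pi$. Let $\mathcal M$ be the set of mixtures of the point mass at $0$, the point mass at $1$, and the uniform law on $[0,1]$. Write $\mathcal W$ for the Wasserstein-1 distance.

*Theorem 3.1:* Consider any graphical game of degree $\Delta$ and any $\epsilon\in[0,1]$.

1) At every profile $a$ with $c(a)>0$,
$$\sum_{k=1}^K\Big(1-\frac{c(a)}{\max_j c(j,a^{-k})}\Big)\le\Delta^2+1. \tag{4}$$

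2) If every node has two actions, then
$$\mathbb E\sum_{k=1}^K\mathcal W\big(\mu_k(\pi),\mathcal M\big)\le C(\Delta^2+\log K). \tag{5}$$

By (4), at every profile used by the center, all but boundedly many nodes play an action that is nearly as likely as their most likely one, given the others. In (5), the flat part of the law comes from the ratio $X/(X+X')$ of two independent exponential variables. A systematic lean towards one action would tilt it.

*Proof:* For part 1), let $\Omega$ be the support of $c$, and let $\mathcal F$ be the linear span of the constants and the regrets. The Lagrange condition for $c$, in the coordinates indexed by $\Omega$, gives $\Phi\in\mathcal F$ with

$$\Phi(a)=1/c(a),\qquad a\in\Omega.$$

The set $\Omega$ is itself the zero set of a member of $\mathcal F$, by the duality argument of [5]. Indeed, for $a'\notin\Omega$, no $p\ge0$ with all $p(g_r-\epsilon)\le0$ has $p(a')>0$. Farkas' lemma gives a nonnegative combination of the functions $g_r-\epsilon$ that dominates $I_{\{a'\}}$. Summing over $a'$ gives $\Phi_0\in\mathcal F$ with $\Phi_0\ge I_{\Omega^c}$ and $c(\Phi_0)\le0$. Hence $\Omega=\{\Phi_0=0\}$.

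Let $J$ be a set of nodes at pairwise distance at least three. No regret depends on two nodes of $J$. Thus, for any member of $\mathcal F$, the effects of changing the actions of different nodes of $J$ add up.

Fix $a\in\Omega$. Let $a_{(k)}$ maximize $c$ among the profiles that agree with $a$ outside node $k$. Let $a_{(J)}$ result from making all these changes for $k\in J$. Each $a_{(k)}$ lies in $\Omega$, so additivity gives $\Phi_0(a_{(J)})=0$. Therefore $a_{(J)}\in\Omega$, and

$$0<\Phi(a_{(J)})=\Phi(a)-\sum_{k\in J}\big[\Phi(a)-\Phi(a_{(k)})\big].$$

Dividing by $\Phi(a)$ shows that the terms of (4) with $k\in J$ sum to less than one. Greedy coloring partitions the nodes into at most $\Delta^2+1$ such sets, which proves (4).

For part 2), call a pair $\{(0,a^{-k}),(1,a^{-k})\}$ a *$k$-line*. Extend $\mu_k$ to nonnegative measures on $\mathcal A$: a $k$-line with masses $(x,y)$ contributes mass $x+y$ at the point $y/(x+y)$. For signed measures on $[0,1]$, put

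$$\|\mu\|_*=\sup\Big\{\int F\,d\mu:\ |F|\le1,\ \mathrm{Lip}(F)\le1\Big\}.$$

This norm induces $\mathcal W$ on probability measures. For such $F$, the partial derivatives of $(x+y)F(y/(x+y))$ are bounded by $2$. Hence

$$\|\mu_k(p)-\mu_k(p')\|_*\le2\|p-p'\|_1. \tag{6}$$

Define $c_k$ from $c$ by rounding the smaller mass on each $k$-line to the nearer of zero and the larger mass. Since $\min\{y,x-y\}\le2y(1-y/x)$ for $0<y\le x$, inequality (4) gives

$$\sum_k\|c-c_k\|_1\le2(\Delta^2+1). \tag{7}$$

Let $\tau=K^{-4}$. Call a line *light* if $c\le\tau$ at both of its profiles, and *heavy* otherwise.

On the light $k$-lines, replace $\pi$ by $c_kX$. By (3) and (6), the expected error in $\mu_k$ is at most $C/K+2\|c-c_k\|_1$. A line where $c_k$ equals $(x,0)$ or $(0,x)$ now contributes only at an endpoint. A line where $c_k=(x,x)$ contributes mass $x(X+X')$ at the point $X'/(X+X')$, which is uniform and independent of that mass.

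Replace each of these last point masses by a uniform measure of equal mass. The norm of the difference is at most the integral of the absolute difference of the distribution functions. By independence across lines, its expectation is at most $C(\sum x^2)^{1/2}\le C\sqrt\tau$.

On a heavy line where $\pi$ has masses $(x,y)$, move the contribution to the nearer endpoint, at cost $\min\{x,y\}$. Let $T$ be the union of all heavy lines, so that $|T|\le K^4(K+1)$. If $\pi(T)>0$, draw $a$ from $\pi(\cdot\mid T)$. The entropy of a Bernoulli$(t)$ variable is at least $\min\{t,1-t\}$. The total cost over all nodes is therefore at most

$$\sum_k\mathrm{Ent}(a^k\mid a^{-k})\le\mathrm{Ent}(a)\le\log|T|,$$

where $\mathrm{Ent}$ is Shannon entropy and the first inequality follows from the chain rule.

We have approximated each $\mu_k(\pi)$ by a nonnegative multiple of a member of $\mathcal M$. Normalizing its mass at most doubles the error. Summing over $k$ and using (7) proves (5). ∎

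## IV. Global Behavior

This section describes how a typical equilibrium divides its mass among profiles. The game need not be graphical.

### A. Conditions and the Noise Capacity

Let $\mathrm{osc}_lF$ be the largest change in $F$ that node $l$ can cause by changing its own action. A *symmetry* is a permutation of the nodes that carries the action sets and utilities into one another, without relabeling actions. We use the following conditions.

(C1) *Bounded influence:* For some $L\ge1$, we have $\sum_l\mathrm{osc}_lU^k\le L$ for every $k$.

(C2) *Margin:* For some $\sigma\in(0,1]$, there is a distribution $p^\circ$ with $s_r(p^\circ)\ge\sigma$ for every $r$.

(C3) *Replication:* Every node has at least $M$ distinct images under the symmetries.

Condition (C1) covers bounded utilities on graphs of bounded degree, Lipschitz functions of the average action, and sums of the two. Condition (C2) always holds with $\sigma=\epsilon$ when $\epsilon>0$. For $\epsilon=0$, it asks for an equilibrium in which every incentive constraint is strict. Condition (C3) holds with $M=K$ when the game is *node-transitive*, that is, when any node can be mapped to any other.

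*Definition 4.1:* The *noise capacity* of the game is

$$w^*=\max\{w\in[0,1]:\ wu+(1-w)\nu\in\mathcal C_\epsilon\text{ for some distribution }\nu\}.$$

It is the largest probability with which a mediator can secretly issue uniformly random recommendations and still satisfy the incentive constraints.

### B. Main Result: Noise and Condensate

*Theorem 4.1:* Assume (C1) and (C2). There is a convex combination $H$ of the regrets $g_r$ for which the following assertions hold.

1) Let $0<\delta\le1/2$ and suppose $\Gamma\le\delta^3N$. There are a fixed function $f\ge0$ of the actions of at most $L^2/(\sigma^2\delta^6)$ nodes, a fixed set $B\subseteq\mathcal A$, and a decomposition $\pi=\pi^\flat+\pi^\sharp$ into nonnegative measures, such that
$$\mathbb E\big\|\pi^\flat-fX/N\big\|_1\le C\delta,\qquad u(f)\ge w^*-2\delta.$$
The measure $\pi^\sharp$ is supported on $B$. Moreover, $u(B)\le2\delta$, and $H\le\min H+4\delta$ on $B$.

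2) Assume also (C3), and put
$$\eta=\frac{L}{\sigma^2\sqrt M},\qquad \theta=\exp\Big(-\frac1{20\eta^2}\Big).$$
Suppose $\eta\le\eta_0$, where $\eta_0>0$ is an absolute constant. There are a fixed set $B$ and a decomposition $\pi=\pi^\flat+\pi^\sharp$ into nonnegative measures, such that
$$\mathbb E\big\|\pi^\flat-w^*X/N\big\|_1\le C\eta. \tag{8}$$
The measure $\pi^\sharp$ is supported on $B$. Moreover, $u(B)\le\theta^2$, and $H\le\min H+4\theta$ on $B$.

3) Under the assumptions of part 2),
$$\big|V^{1/N}-w^*\big|\le C\eta. \tag{9}$$

*Proof:* See Section V. ∎

We call $\pi^\flat$ the *noise* and $\pi^\sharp$ the *condensate*. In a node-transitive game with $L$ and $\sigma$ fixed, $\eta$ is of order $K^{-1/2}$ and $\theta$ is exponentially small in $K$. A typical equilibrium then carries as much noise as the incentives allow. The remaining mass minimizes a weighted regret to exponential accuracy, and no intermediate behavior has appreciable mass.

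*Remark 4.1:* Condition (C3) cannot simply be dropped from parts 2) and 3). In a two-action game, let one node lose $1$ by taking action $0$, let all others be indifferent, and set $\epsilon=1/4$. The only effective constraint is $p(a^1=0)\le1/4$, so $w^*=1/2$. Under the uniform law on the simplex, $p(a^1=0)$ has the $\mathrm{Beta}(N/2,N/2)$ distribution. Hence $V^{1/N}\to\sqrt3/2$, and $\pi(a^1=0)\to1/4$ with the mass spread over each half of $\mathcal A$. The function $f$ in part 1) accounts for such exceptional nodes.

## V. Proof of Theorem 4.1: Analysis of the Center

The reciprocal of the center is an affine combination of regrets, and it concentrates under $u$. Taking reciprocals can magnify a rare set of profiles only if this combination nearly vanishes there. This produces the two phases.

We use two standard bounds for a function $F$ of independent coordinates [18]. With $v=\sum_l(\mathrm{osc}_lF)^2$,

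$$\mathrm{Var}_u F\le v/4,\qquad u\{F\le u(F)-t\}\le e^{-2t^2/v}. \tag{10}$$

*Step 1: The reciprocal of the center.* Mixing $p^\circ$ with a little of $u$ shows that $\mathcal C_\epsilon$ has full dimension and that $n=N+d$. Put $\zeta=d/N$. Applying (1) to the point mass at $a$ gives

$$c(a)=\frac1{n\varphi(a)},\qquad \varphi=1+\sum_r\lambda_r(g_r-\epsilon),\qquad \lambda_r=\frac1{n\,s_r(c)}. \tag{11}$$

In particular, $\varphi>0$. Every $p\in\mathcal C_\epsilon$ satisfies

$$p(\varphi)=1-\sum_r\lambda_rs_r(p)\le1. \tag{12}$$

Taking $p=p^\circ$ shows that $\Lambda\triangleq\sum_r\lambda_r\le1/\sigma$. Condition (C1) gives $\sum_l\mathrm{osc}_lg_r\le2L$, so

$$\sum_l\mathrm{osc}_l\varphi\le2L/\sigma. \tag{13}$$

Write $\bar\varphi=u(\varphi)$. Since $u(1/\varphi)=1+\zeta$, Jensen's inequality bounds $\bar\varphi$ below. Applying (12) to an equilibrium that dominates $w^*u$ bounds it above:

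$$\frac1{1+\zeta}\le\bar\varphi\le\frac1{w^*}. \tag{14}$$

*Step 2: The decomposition.* Put $H=\Lambda^{-1}\sum_r\lambda_rg_r$. For $0<t\le1/2$, define

$$B=\{\varphi\le t\},\qquad b=\frac1{n\max\{\varphi,t\}},\qquad \pi^\flat=\pi_b,\qquad \pi^\sharp=\pi-\pi_b.$$

Both parts are nonnegative, and $\pi^\sharp$ is supported on $B$. By (3),

$$\mathbb E\|\pi^\flat-bX\|_1\le C\sqrt{\Gamma/(Nt)}. \tag{15}$$

Markov's inequality for $1/\varphi$ gives $u(B)\le(1+\zeta)t$. If $B$ is nonempty, then $|\varphi-1|\le2\Lambda$ forces $\Lambda\ge1/4$. Since $\varphi>0$ everywhere, it follows that

$$H\le\min H+t/\Lambda\le\min H+4t\quad\text{on }B. \tag{16}$$

*Step 3: Proof of part 1).* Take $t=\delta$, and note that $\zeta\le\delta^3$. Let $S$ be the set of nodes with $\mathrm{osc}_l\varphi>2\sigma\delta^6/L$. By (13),

$$|S|\le\frac{L^2}{\sigma^2\delta^6},\qquad \sum_{l\notin S}(\mathrm{osc}_l\varphi)^2\le4\delta^6.$$

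Let $\psi$ be the conditional mean of $\varphi$ under $u$, given the actions in $S$. Applying (10) conditionally gives $u(|\varphi-\psi|)\le\delta^3$. Set

$$f=\frac1{(1+\zeta)\max\{\psi,\delta\}}.$$

The function $1/\max\{x,\delta\}$ is $\delta^{-2}$-Lipschitz, so $\|b-f/N\|_1\le\delta$. With (15), this gives the approximation of $\pi^\flat$. By Jensen's inequality and (14),

$$u(f)\ge\frac1{(1+\zeta)(\bar\varphi+\delta)}\ge w^*-2\delta.$$

The assertions about $B$ were proved in Step 2.

*Step 4: Concentration under replication.* We have $\eta\ge M^{-1/2}\ge K^{-1/2}\ge(\log_2N)^{-1/2}$. Each action set occurs at least $M$ times, so $d\le N^{2/M}\log_2N$. For small enough $\eta_0$, both $M$ and $N$ are large, and

$$\Gamma\le N^{1/2},\qquad \zeta\le\eta\le1/10,\qquad N^{-1/10}\le\theta\le\eta. \tag{17}$$

Symmetries permute the constraints, so they preserve $c$ and $\varphi$. Thus $\mathrm{osc}_l\varphi$ is constant on each orbit of nodes. By (13), it is at most $2L/(\sigma M)$, and therefore

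$$\sum_l(\mathrm{osc}_l\varphi)^2\le\frac{4L^2}{\sigma^2M}=4\sigma^2\eta^2.$$

Since $\bar\varphi\ge0.9$, the bounds (10) give

$$u(|\varphi-\bar\varphi|)\le\sigma\eta,\qquad u\{\varphi\le\bar\varphi/2\}\le\theta^2. \tag{18}$$

Take $t=\theta$ in Step 2. Then $u(B)\le\theta^2$, and (16) gives the assertion about $H$.

Put $w=1/((1+\zeta)\bar\varphi)$, so that $w\le1$ and $c=(w/N)\bar\varphi/\varphi$. Where $\varphi>\bar\varphi/2$, we have $b=c$ and

$$|b-w/N|\le3|\varphi-\bar\varphi|/N. \tag{19}$$

Elsewhere, $|b-w/N|\le1/(N\theta)$. Hence (18) gives

$$\|b-wu\|_1\le3\sigma\eta+\theta\le4\eta. \tag{20}$$

*Step 5: Identification of the noise weight.* By (14), $w^*\le(1+\zeta)w$.

For the reverse bound, let $e=(wu-c)^+$. It is supported where $\varphi>\bar\varphi$, so (18) and (19) bound its mass by $3\sigma\eta$. Consider the measure $c+e+3\eta p^\circ$. It dominates $wu$ and has mass at most $1+6\eta$. Its integral of each $g_r-\epsilon$ is at most $0+3\sigma\eta-3\sigma\eta=0$, so its normalization belongs to $\mathcal C_\epsilon$. Thus $w^*\ge w/(1+6\eta)$.

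We conclude that $|w-w^*|\le6\eta$, and by (20),

$$\|b-w^*u\|_1\le10\eta. \tag{21}$$

By (17), the right side of (15) is at most $CN^{-1/5}\le C\eta$. This proves (8).

*Step 6: The volume.* The vector $(X_a/\sum_{a'}X_{a'})_a$ is uniform on the simplex. When it lies in $\mathcal C_\epsilon$, inequality (12) gives $\sum_aX_a(\varphi(a)-1)\le0$. Hence

$$V\le\mathbb E\exp\Big(-\sum_aX_a(\varphi(a)-1)\Big)=\prod_a\frac1{\varphi(a)}=\prod_a n\,c(a).$$

The arithmetic–geometric mean inequality gives $V^{1/N}\le(1+\zeta)\,u(\sqrt{Nc})^2$. Applying Cauchy–Schwarz separately on $B^c$ and $B$,

$$u\big(\sqrt{Nc}\big)\le\sqrt{c(B^c)}+\sqrt{u(B)}\le\sqrt{w^*+10\eta}+\theta.$$

This proves the upper bound in (9).

For the lower bound, choose $p'\ge0$ with $w^*u+p'\in\mathcal C_\epsilon$. If a distribution $\nu$ satisfies $\nu(g_r)\le u(g_r)+\sigma\eta$ for all $r$, then

$$(1-\eta)(w^*\nu+p')+\eta p^\circ\in\mathcal C_\epsilon. \tag{22}$$

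For $\nu$ uniform on the simplex, $\nu(g_r)$ has mean $u(g_r)$ and variance at most $1/(N+1)$. Since $\sigma^2\eta^2\ge1/K$, Chebyshev's inequality shows that the condition on $\nu$ fails with probability at most $dK/N\le1/2$. The map in (22) is a homothety of ratio $(1-\eta)w^*$. Therefore

$$V\ge\tfrac12\big((1-\eta)w^*\big)^{N-1},$$

which completes the proof. ∎

## VI. Activation Games

An *activation game* has actions $0$ (sleep) and $1$ (activate), and utilities

$$U^k(a)=a^kv^k(a^{-k}),\qquad |v^k|\le1.$$

With the parameter estimates held fixed, the game of [1] has this form after scaling. Indexing regrets by the recommended action, we have

$$g_{k,1}=-U^k,\qquad g_{k,0}=(1-a^k)v^k,\qquad u(g_{k,0})=u(U^k).$$

In particular, every $p\in\mathcal C_\epsilon$ satisfies $p(U^k)\ge-\epsilon$.

### A. What Does a Typical Equilibrium Pay?

Correlation can raise payoffs, and this is one reason for using correlated equilibria in network design. The next result shows that, when random activation is wasteful, almost no equilibrium realizes such a gain. It does not require (C1).

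*Theorem 6.1:* Consider a node-transitive activation game satisfying (C2). Suppose $\gamma\triangleq-u(U^k)-\epsilon>0$. Then, for every node $k$,

$$0\le\mathbb E\big[\pi(U^k)+\epsilon\big]\le C\gamma^{-2}K^22^{-K}.$$

*Proof:* Here $\zeta=2K2^{-K}$ and $\gamma\le1$. If $\zeta>\gamma^2/10$, the bound follows from $\pi(U^k)+\epsilon\le2$. Assume that $\zeta\le\gamma^2/10$.

By symmetry, the multipliers in (11) are $\lambda_{k,i}=\Lambda_i/K$. By (14),

$$1-\zeta\le\bar\varphi=1+\Lambda_1\gamma-\Lambda_0(\gamma+2\epsilon),$$

so $\Lambda_0\le\Lambda_1+\zeta/\gamma$. Also,

$$\gamma\le c(U^k)-u(U^k)\le\|c-u\|_1=c\big(|1-(1+\zeta)\varphi|\big)\le\zeta+4(\Lambda_0+\Lambda_1).$$

Together these give

$$\Lambda_1\ge\gamma/16,\qquad s_{k,1}(c)=\frac K{n\Lambda_1}\le\frac{16K}{\gamma2^K}. \tag{23}$$

Finally, $y\le x+1+\rho(y-x)$ for all real $x,y$. Apply this to the $K$ slacks $s_{k,1}$ in (2). By symmetry,

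$$\mathbb E\,\frac{s_{k,1}(\pi)}{s_{k,1}(c)}\le2+C\Gamma/K\le CK.$$

Since $s_{k,1}(\pi)=\pi(U^k)+\epsilon$, the theorem follows from (23). ∎

### B. A Solved Example: The Collision Game

Take a graph without isolated nodes, a penalty $\kappa\in(0,1]$, and $\epsilon=0$. Let $v^k=1$ if no neighbor of $k$ is active, and $v^k=-\kappa$ otherwise. Then

$$\gamma_k\triangleq-u(U^k)=\tfrac12\big[\kappa-(1+\kappa)2^{-\deg k}\big].$$

Let $\Delta$ be the maximum degree, $\alpha$ the independence number, and $\chi_f$ the fractional chromatic number. Thus $1/\chi_f$ is the largest $t$ such that some random independent set contains every node with probability at least $t$. We have $\chi_f\le\Delta+1$. For vertex-transitive graphs, averaging over automorphisms gives $\chi_f=K/\alpha$.

*Lemma 6.1:* The collision game satisfies (C1) and (C2) with $L=2\Delta+1$ and $\sigma=\kappa/(\Delta+1)$. If every $\gamma_k$ is positive, then

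$$\frac1{1+\chi_f\max_k\gamma_k}\le w^*\le\frac1{1+\chi_f\min_k\gamma_k}. \tag{24}$$

*Proof:* Condition (C1) is immediate. Let $\nu^*$ be the law of an optimal random independent set, enlarged to be maximal. Each node is active with probability at least $1/\chi_f$. It also sleeps with at least that probability, since it has a neighbor. Hence $\nu^*(g_{k,1})\le-1/\chi_f$ and $\nu^*(g_{k,0})\le-\kappa/\chi_f$, which proves (C2).

The mixture $wu+(1-w)\nu^*$ satisfies every constraint $g_{k,0}$, because $u(g_{k,0})=-\gamma_k<0$. It satisfies the constraint $g_{k,1}$ if $w\gamma_k\le(1-w)/\chi_f$. This gives the lower bound in (24).

Conversely, the active nodes with no active neighbor form an independent set. So every distribution $\nu$ has a node with $\nu(U^k)\le1/\chi_f$. If $wu+(1-w)\nu$ is an equilibrium, this node requires $w\gamma_k\le(1-w)/\chi_f$. ∎

*Theorem 6.2:* Fix $\Delta$ and $\kappa$ with $\gamma=\frac12[\kappa-(1+\kappa)2^{-\Delta}]>0$. Consider collision games on vertex-transitive graphs of degree $\Delta$, with $K\to\infty$. Then

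$$w^*=\frac1{1+\gamma K/\alpha},\qquad V^{1/N}=w^*+O(K^{-1/2}).$$

For large $K$, the condensate in Theorem 4.1, part 2), is supported on maximum independent sets. For every node $k$,

$$\mathbb E\big|\pi^\sharp(a^k=1)-\gamma w^*\big|\to0,\qquad \mathbb E\big|\pi(a^k=1)-(\tfrac12+\gamma)w^*\big|\to0. \tag{25}$$

*Proof:* The formulas for $w^*$ and $V$ follow from Lemma 6.1 and Theorem 4.1. Note that $w^*$ is bounded away from zero and that $\gamma w^*=(1-w^*)\alpha/K$.

Let $W=\sum_kU^k$, and let $Z(a)$ count the sleeping nodes with no active neighbor. At least $Z/(\Delta+1)$ of these can be added to the set of successful active nodes while keeping it independent. Hence

$$\sum_kg_{k,0}\le Z\le(\Delta+1)(\alpha-W). \tag{26}$$

Write $c^\sharp=c-b$, with $b$ as in Step 4 of Section V. By (21), $c^\sharp$ has mass $1-w^*+o(1)$, and

$$0\le c(W)/K=-\gamma w^*+c^\sharp(W)/K+o(1).$$

It follows that $c^\sharp(\alpha-W)=o(K)$. By (26), (21) and symmetry, $c(g_{k,0})\le-\gamma w^*+o(1)$. The slack $s_{k,0}(c)$ is thus bounded away from zero, and (11) gives $\Lambda_0=O(K2^{-K})$.

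Let $a\in B$, and let $a^*$ be a maximum independent set. Then

$$\theta\ge\varphi(a)-\varphi(a^*)\ge\frac{\Lambda_1}K\big(\alpha-W(a)\big)-2\Lambda_0.$$

By (23), $\alpha-W(a)$ is exponentially small. But $\alpha-W\ge\kappa$ at every profile that is not a maximum independent set. This proves the claim about the support.

On an independent set, $U^k=a^k$. Therefore $\pi^\sharp(a^k=1)=\pi(U^k)-\pi^\flat(U^k)$. Theorem 6.1 and (8) now give (25). ∎

For the even ring with $\kappa=1$, we have $\gamma=1/4$ and $w^*=2/3$. There are two maximum independent sets, and (25) gives each of them mass $1/6$. This is the example of Section I.

*Remark 6.1:* The semi-analytic method of [1] feeds the marginals of a uniformly drawn equilibrium into diffusion LMS. In the setting of Theorem 6.2, each marginal concentrates at $(\frac12+\gamma)w^*$. On such networks, uniform sampling therefore selects one particular duty cycle, which is available in closed form.

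### C. Can Learning Produce a Typical Equilibrium?

One equilibrium of the collision game is easy to find, since every maximal independent set is a Nash equilibrium. Typical play is much harder to produce. Note that $\mathbb E\pi$ is the law of a profile drawn from a uniformly drawn equilibrium.

*Theorem 6.3:* Suppose a randomized polynomial-time algorithm, given a graph and a rational $\kappa$, outputs a profile of the collision game whose law is within total variation distance $1/4$ of $\mathbb E\pi$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.

*Proof:* Let $G_0$ have $m$ vertices, none of them isolated. Its chromatic number satisfies $\chi_f\le\chi\le(1+\log m)\chi_f$ [19], and approximating $\chi$ within a factor $m^{1/2}$ is NP-hard [20]. It therefore suffices to approximate $\chi_f$ within a constant factor.

Replace each vertex by $m+5$ nonadjacent twins, obtaining a graph $G_1$ with the same $\chi_f$. Consider the collision game on $M$ disjoint copies of $G_1$, with $\kappa=2^{-j}\ge1/(8m)$. Every degree is at least $m+5$, so $\kappa/4\le\gamma_k\le\kappa/2$. By (24),

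$$w^*\ge8/9\ \text{ if }\kappa\chi_f\le1/4,\qquad w^*\le1/9\ \text{ if }\kappa\chi_f\ge32. \tag{27}$$

Condition (C3) holds, and $L$ and $1/\sigma$ are polynomially bounded in $m$.

Let $T$ be the set of profiles at which, for each deviation in $G_1$, the average regret over the $M$ copies is within $\sigma/2$ of its mean under $u$. Membership in $T$ can be tested in polynomial time. Chebyshev's inequality gives $u(T^c)\le8|G_1|/(M\sigma^2)$.

The multipliers in (11) agree across copies and sum to at most $1/\sigma$. So on $T$ we have $\varphi\ge\bar\varphi-1/2>\theta$, provided $\eta\le\eta_0$. Thus $T$ misses the condensate, and (8) gives

$$|\mathbb E\pi(T)-w^*|\le C\eta+u(T^c).$$

A choice of $M$ polynomial in $m$ makes this less than $1/50$. Repeated calls to the algorithm then estimate $w^*$ within $1/3$, with high probability, for all the chosen values of $\kappa$. By (27), the largest $\kappa$ whose estimate exceeds $1/2$ satisfies $1/8<\kappa\chi_f<32$. ∎

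Consider any efficiently computable learning rule run for polynomially many rounds. Picking one of its rounds at random samples from its expected empirical distribution. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no such rule can match the uniform law on exact equilibria, even in the mean, on all collision games.

## VII. Conclusion

The uniform law on correlated equilibria has a rigid structure. In two-action games on graphs of bounded degree, almost every node is determined or unbiased. In large games with bounded influence and an incentive margin, the equilibrium divides into noise and a condensate. When nodes have many symmetric copies, the noise capacity determines both this division and the leading order of the volume. In the collision game, the condensate is an optimal schedule whose entire surplus is consumed by the noise.

These results concern large games and the uniform law. They do not identify the equilibrium selected by regret matching, and in general they do not determine how mass is shared among the exceptional profiles of Theorem 2.1. They do show that uniform sampling is a strong selection rule, and that convergence to the polytope is by itself little evidence of useful coordination.

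## Appendix
## Proof of Theorem 2.1

We use the following form of Talagrand's inequality [21]. If a random vector $Y'\in\mathbb R_+^n$ has relative entropy at most $h$ with respect to a vector $X$ of independent mean-one exponential variables, then they can be coupled so that

$$\mathbb E\sum_i\rho(Y'_i-X_i)\le Ch. \tag{28}$$

The result in [21] is for the two-sided exponential law. Attaching independent random signs and then taking absolute values gives (28). We also use $\rho(x+x')\le4\rho(x)+4\rho(x')$.

*Step 1: A section of the exponential measure.* Let $D=\dim\mathcal C_\epsilon$. The affine hull is cut out by $\sum_ap(a)=1$ and the $N+d-n$ constraints that vanish identically. Hence $q\triangleq n-D-1\le d$.

The map $p\mapsto(\ell_i(p)/\ell_i(c))_{i\le n}$ is injective on the affine hull. By (1), its image lies in the hyperplane with coordinate sum $n$. The image spans a linear space $\mathcal V$ of dimension $D+1$, which contains the all-ones vector $\mathbf 1$. The image $y$ of $\pi$ is uniform on

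$$\Big\{x\in\mathcal V:\ x\ge0,\ \sum_ix_i=n\Big\}.$$

Let $R$ be an independent Gamma variable of shape $D+1$ and scale one, and put $Y=Ry/n$. In polar coordinates on the cone, $Y$ has density $Z^{-1}\exp(-\sum_ix_i)$ on $\mathcal V\cap\mathbb R_+^n$, where $Z$ is the normalizing constant.

Suppose $q\ge1$. Let $P$ be the orthogonal projection onto $\mathcal V^\perp$, and let $F$ be the density of $PX$, obtained by integrating over translates of $\mathcal V$. Then $F(0)=Z$, and $F$ is log-concave as a marginal of a log-concave density. The vector $PX$ has identity covariance, and it has mean zero because $\mathbf 1\in\mathcal V$. Jensen's inequality and the Gaussian upper bound on differential entropy give

$$\log Z\ge\mathbb E\log F(PX)\ge-\tfrac q2\log18. \tag{29}$$

*Step 2: Thickening the section.* Let $\xi$ be independent and uniform on a centered cube of side $q^{-1/2}$ in $\mathcal V^\perp$. Then $\|\xi\|_2\le1/2$ and $\sum_i\xi_i=0$. Put

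$$Y'=Y+(\mathbf 1+\xi)/n.$$

Thus $Y'\ge Y\ge0$ and $\|Y'-Y\|_1=1$. The components of $Y'$ in $\mathcal V$ and $\mathcal V^\perp$ are independent. On its support, its density in $\mathbb R^n$ is therefore

$$e\,Z^{-1}(n\sqrt q)^q\exp\Big(-\sum_ix_i\Big).$$

By (29), its relative entropy with respect to $X$ is at most $1+q\log(n\sqrt{18q})\le C\Gamma$. Apply (28), and join the resulting coupling to $(\pi,R,\xi)$ by conditioning on $Y'$. This gives

$$\mathbb E\sum_i\rho(Y_i-X_i)\le C\Gamma. \tag{30}$$

If $q=0$, then $Y$ already has the law of $X$, and (30) holds with $X=Y$. For the constraints that vanish identically, take further independent exponential variables.

*Step 3: Removing the radial variable.* Put $\omega=1-R/n$, so that $y-Y=\omega y$. We have

$$\mathbb E\omega^2=\frac{q^2+D+1}{n^2}\le\frac{d+1}n.$$

On the event $|\omega|>1/2$,

$$\sum_i\rho(\omega y_i)\le n|\omega|\le2n\omega^2.$$

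On the event $|\omega|\le1/2$, we have $y\le2Y$, so $|\omega|y_i\le2|\omega|X_i+|Y_i-X_i|$. On the same event,

$$\sum_i\rho(2\omega X_i)\le4\omega^2\sum_iX_i^2\le8n\omega^2+2|\omega|\,\Big|\sum_iX_i^2-2n\Big|.$$

The sum $\sum_iX_i^2$ has mean $2n$ and variance $20n$. By Cauchy–Schwarz, the last expression has expectation at most $Cd$. With (30), these bounds give $\mathbb E\sum_i\rho(y_i-Y_i)\le C\Gamma$. Using (30) once more proves (2).

*Step 4: The weighted bound.* Let $Q=\sum_i\rho(y_i-X_i)$. Split the profiles in the support of $c$ according to whether $|y_a-X_a|\le1$. Since $\sum_ab(a)^2\le\tau$, Cauchy–Schwarz gives

$$\|\pi_b-bX\|_1=\sum_{a:\,c(a)>0}b(a)|y_a-X_a|\le\sqrt{\tau Q}+\tau Q.$$

By (2), the expectation is at most $C(\sqrt{\Gamma\tau}+\Gamma\tau)$. It is also at most $2$, because $\pi_b\le\pi$ and $b\le c$. This proves (3). ∎
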